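# Bounds for Tail Probabilities of the Sample Variance and Other Polynomial Statistics of Known Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound both tails of a $U$-statistic of order $d$ of an i.i.d. sample, assuming only that its expectation lies in $[0,1]$ under every distribution of the observations. For a fixed order, mean, and level in $(0,1)$, the bounds are optimal up to a factor polynomial in the sample size. The extremal statistics are unbiased estimators of Chebyshev polynomials of the bias of a coin. For $d=2$ the sample variance of a coin is extremal for small values, and among nonnegative kernels also for large values. For triangle-free kernels the comparison holds in the convex order, for every sample size.

## 1. Introduction and Results

Consider independent observations $X,X_1,\dots,X_n$ with a common distribution $\mu$. Suppose first that $0\le X\le1$, and denote by $\sigma^2$ the variance and by $\widehat\sigma^2$ the unbiased sample variance. Put

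$$\mathrm{kl}(r,p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}.$$

The Hoeffding functions used in [1] are the functions $e^{-\mathrm{kl}}$ in another parametrization. When only $\sigma^2$ is known, the bounds of Bentkus and van Zuijlen [1, (1.19) and (1.26)] are

$$\mathbb P\{\widehat\sigma^2\le y\}\le \exp\{-[n/2]\,\mathrm{kl}(2y,2\sigma^2)\},\qquad 0\le y\le\sigma^2, \tag{1.1}$$

and the same bound for $\mathbb P\{\widehat\sigma^2\ge y\}$ if $\sigma^2\le y\le 1/2$.

These bounds use the range $[0,1/2]$ of the kernel $(x_1-x_2)^2/2$. The variance itself has the smaller range $[0,1/4]$, and so has $\widehat\sigma^2$ up to $O(1/n)$. In [1, Proposition 2.3] this fact only serves to delimit the deviations of interest. For a linear statistic the two ranges coincide, and Hoeffding [2] showed that the range and the mean determine the worst exponent, which is that of a coin.

We ask what the range of the *estimated quantity* implies for a nonlinear statistic, and which statistic replaces the sample mean of a coin as the worst one. In degree two it turns out to be the sample variance.

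Let now $X$ take values in any measurable space. Let $u$ be a bounded measurable symmetric function of $d$ arguments, where $2\le d\le n$. Write

$$U=\binom nd^{-1}\sum_{i_1<\dots<i_d}u(X_{i_1},\dots,X_{i_d}),\qquad \theta(\nu)=\int u\,d\nu^{\otimes d},\qquad \theta=\theta(\mu)=\mathbb EU .$$

Our assumption is that

$$0\le\theta(\nu)\le1\quad\text{for every probability distribution }\nu. \tag{1.2}$$

For example, $U=4\widehat\sigma^2$ satisfies (1.2). Throughout, $b>0$ is any number such that $b\ge\sup u-\inf u$. Under (1.2) one can always take $b=(2e)^d$ (see Section 3).

This section contains the results and a comparison with earlier work. Section 2 is devoted to a sharp inequality for the relative entropy. The tail bounds are deduced from it in Section 3.

We first recall what is known. Hoeffding [2] proved that

$$\mathbb P\{U\le\theta-t\}\le\exp\{-2[n/d]\,t^2/b^2\}. \tag{1.3}$$

The integer part can be removed [3], also for sampling without replacement [4]. Arcones [5] obtained a Bernstein inequality involving the asymptotic variance of $U$. For the sample variance, Maurer and Pontil [6] gave bounds based on self-bounding functions. Martinez-Taboada and Ramdas [7] constructed confidence intervals for the variance which are sharp to the first order, and extended their method to Hilbert spaces. For a fixed kernel and a fixed $\mu$ there is a large deviation principle [8], with a rate given by a variational problem. To our knowledge, the worst exponent under (1.2) was not known for any $d\ge2$.

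To state the results, introduce the polynomials $S_d$ by

$$S_d(\sin^2\psi)=\sin^2 d\psi,\qquad\text{that is,}\qquad S_d(p)=\tfrac12\bigl(1-T_d(1-2p)\bigr),$$

where $T_d$ is the Chebyshev polynomial. Thus $S_2(p)=4p(1-p)$ and $S_3(p)=p(3-4p)^2$. The function $S_d$ increases from $0$ to $1$ on $[0,\sin^2(\pi/2d)]$, and $S_d^{-1}$ stands for the inverse of this branch. Given a level $0<\tau<1$, $\tau\ne\theta$, set

$$p=S_d^{-1}(\theta),\quad q=1-p,\quad r=S_d^{-1}(\tau),\quad I=\mathrm{kl}(r,p),\quad \beta=\frac1{S_d'(r)}\left|\log\frac{p(1-r)}{qr}\right|. \tag{1.4}$$

Let $\varphi(x)=\mathrm{kl}(S_d^{-1}(x),p)$ for $0\le x\le\theta$, and $\varphi(x)=0$ for $x\ge\theta$. If $\tau<\theta$, then $\varphi(\tau)=I$ and $\varphi'(\tau)=-\beta$. In this case put

$$\gamma=\sup_{x\ge0,\ x\ne\tau}\frac{\bigl(I-\beta(x-\tau)-\varphi(x)\bigr)_+}{(x-\tau)^2}. \tag{1.5}$$

This number is finite, since $\varphi$ is nonnegative and smooth near $\tau$.

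**Theorem 1.1.** *Assume (1.2), and let $0<\tau<\theta\le1$. Then*

$$\mathbb P\{U\le\tau\}\le (en)^g\Bigl(1+\frac{nI}a\Bigr)^a e^{-(n-d+1)I}, \tag{1.6}$$

*where*

$$a=\tfrac12(d-1)^2b^2(\beta+2\gamma b)^2,\qquad g=2\gamma b^2d^2. \tag{1.7}$$

*If $d=2$, then $\gamma=g=0$.*

*The exponent $I$ is optimal. If $X$ is a coin with $\mathbb P\{X=1\}=p$ and $\mathbb P\{X=0\}=q$, and $U$ is the $U$-statistic estimating $S_d(p)$, then (1.2) holds and*

$$\mathbb P\{U\le\tau\}\ge c\,n^{-1/2}e^{-nI} \tag{1.8}$$

*for all large $n$, with some $c=c(d,\theta,\tau)>0$.*

Replacing $u$ by $1-u$ gives the other tail. For $\theta<\tau<1$, the optimal exponent of $\mathbb P\{U\ge\tau\}$ under (1.2) is therefore

$$\mathrm{kl}\bigl(S_d^{-1}(1-\tau),\,S_d^{-1}(1-\theta)\bigr).$$

Formally setting $d=1$ and $a=g=0$ in (1.6), we recover Hoeffding's inequality for the mean.

The size $b$ of the kernel enters (1.6) only through the polynomial factor. This matters, because the extremal kernel has oscillation of order $2^d$; see (3.5). For that kernel the exponent per observation in (1.3) is of order $4^{-d}t^2/d$, whereas we always have

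$$I\ge(\theta-\tau)^2/d^2. \tag{1.9}$$

For $d=2$ the extremal statistic in Theorem 1.1 is $4\widehat\sigma^2$. Among nonnegative kernels it is extremal on both sides.

**Theorem 1.2.** *Assume (1.2), and let $d=2$, $u\ge0$, and $0<\theta<\tau<1$. Then, in the notation (1.4),*

$$\mathbb P\{U\ge\tau\}\le\Bigl(1+\frac{nI}a\Bigr)^ae^{-(n-1)I},\qquad a=\tfrac12b^2\beta^2. \tag{1.10}$$

*For $U=4\widehat\sigma^2$ and a coin of bias $p$, the left-hand side is at least $c\,n^{-1/2}e^{-nI}$ for all large $n$, with some $c=c(\theta,\tau)>0$.*

Choosing $u(x,y)=2\|x-y\|^2$ and $b=2$ in these theorems, we obtain bounds free of the dimension.

**Corollary 1.3.** *Let $X$ take values in a ball of radius $1/2$ of a separable Hilbert space. Write*

$$\sigma^2=\mathbb E\|X-\mathbb EX\|^2=pq,\qquad \widehat\sigma^2=\frac1{n-1}\sum_{i=1}^n\|X_i-\overline X\|^2,$$

*where $0<p\le1/2$ and $q=1-p$. Let $0<r<1/2$. Then $\mathbb P\{\widehat\sigma^2\le r(1-r)\}$ for $r<p$, and $\mathbb P\{\widehat\sigma^2\ge r(1-r)\}$ for $r>p$, are at most*

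$$\Bigl(1+\frac{nI}a\Bigr)^ae^{-(n-1)I},\qquad I=\mathrm{kl}(r,p),\quad a=\frac1{8(1-2r)^2}\log^2\frac{p(1-r)}{qr}. \tag{1.11}$$

In general, the comparison with the coin cannot be strengthened to the convex order. Let $X$ be uniform on three points, $u(x,y)=\frac32\mathbb I\{x\ne y\}$, and $n=3$. Then (1.2) holds and $U=3/2$ with positive probability, while $4\widehat\sigma^2\le4/3$ for a coin. The strengthening does hold for triangle-free kernels, which satisfy (1.2) by Mantel's theorem.

**Theorem 1.4.** *Let $d=2$, $0\le u\le2$, and $u(x,y)u(y,z)u(x,z)=0$ for all $x,y,z$. Let $K$ be binomial with parameters $n$ and $p=S_2^{-1}(\theta)$. Then, for all $n\ge2$ and all convex $f:\mathbb R\to\mathbb R$,*

$$\mathbb Ef(U)\le\mathbb Ef\Bigl(\frac{4K(n-K)}{n(n-1)}\Bigr).$$

Following [1], we test the bounds against the limit theorems. If $0<\theta<1$ and $\tau=\theta\mp t/\sqrt n$ with $t>0$, then the bounds (1.6) and (1.10) converge to

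$$\exp\Bigl\{-\frac{t^2}{2d^2\theta(1-\theta)}\Bigr\}. \tag{1.12}$$

For deviations $t/\sqrt n$ of the sample variance, this limit is $e^{-ct^2}$ with $c=1/(2\sigma^2-8\sigma^4)$. The coin shows that no larger $c$ is possible, whereas (1.1) gives $c=1/(2\sigma^2-4\sigma^4)$.

In the degenerate case $\sigma^2=1/4$, the bound (1.11) for $\mathbb P\{n(\sigma^2-\widehat\sigma^2)\ge y\sigma^2\}$, $y>0$, converges to

$$\sqrt{1+y}\;e^{-y/2}. \tag{1.13}$$

This is exactly the Chernoff bound for the limit law $\chi_1^2-1$ in [1, (1.8)].

Here are some rounded numerical values. The exponents are per observation.

| $\sigma^2$ | Event | Exponent in (1.1) | Exponent $I$ | (1.1), $n=60$ | (1.11), $n=60$ |
|---|---|---|---|---|---|
| $1/4$ | $\widehat\sigma^2\le1/8$ | 0.065 | 0.277 | 0.020 | $9.1\cdot10^{-7}$ |
| $3/16$ | $\widehat\sigma^2\le0.09$ | 0.045 | 0.072 | 0.066 | 0.028 |
| $0.09$ | $\widehat\sigma^2\ge3/16$ | 0.053 | 0.092 | 0.042 | 0.017 |

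The bounds of [1] that also involve the mean or the fourth moment use more information, and they can be smaller than (1.11).

### Conclusions

The degree, the range, and the mean of a polynomial statistic determine its worst exponential rate, and a coin attains this rate. The sample variance, chosen in [1] as a test case for nonlinear statistics, is the worst case among nonnegative kernels of order two. We have not determined the optimal power of $n$ in front of $e^{-nI}$.

## 2. Sharp Lower Bounds for the Relative Entropy

Assume (1.2) throughout this section. Let $D(\nu\|\mu)$ be the relative entropy. We show that changing the value of $\theta(\cdot)$ costs at least as much entropy as it does for a coin.

The analogous statement for the Hellinger distance follows from the Bernstein–Szegő inequality; compare [9]. For the entropy we need a convexity property, which comes from the following result.

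**Gårding's theorem [10].** *Let $G$ be a real homogeneous polynomial on a finite-dimensional space, and let $G(\mathbf e)\ne0$. If $\lambda\mapsto G(\lambda\mathbf e+z)$ has only real zeros for every $z$, then its largest zero is a convex function of $z$.*

A cubic counterpart of the polynomial (2.2) below was used by Saunderson [11] for a different purpose.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real space $L^2(\mu)$. For $x\ne0$, let $\nu_x$ be the distribution with $\mu$-density $x^2/\|x\|^2$. Define

$$\Theta(x)=\|x\|^{2d}\theta(\nu_x),\qquad N(x)=\|x\|\sqrt{1-S_d^{-1}(\theta(\nu_x))},$$

and $\Theta(0)=N(0)=0$.

**Lemma 2.1.** *The function $N$ is a norm. For every $x\ge0$ there exists $h\ge0$ such that*

$$\|h\|\le1,\qquad\langle h,x\rangle=N(x),\qquad\langle h,y\rangle\le N(y)\quad\text{for all }y. \tag{2.1}$$

*Proof.* Clearly $N$ is absolutely homogeneous and $\|x\|/\sqrt2\le N(x)\le\|x\|$. It suffices to check convexity on a finite-dimensional subspace $L$.

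On $L$ the function $\Theta(x)=\int u\,d(x^2\mu)^{\otimes d}$ is a homogeneous polynomial of degree $2d$. Since $T_{2d}$ is even,

$$G(\lambda,x)=\|x\|^{2d}\,T_{2d}\Bigl(\frac{\lambda}{\|x\|}\Bigr)-\|x\|^{2d}+2\Theta(x) \tag{2.2}$$

is a homogeneous polynomial on $\mathbb R\times L$, with $G(\lambda,0)=2^{2d-1}\lambda^{2d}$.

For $x\ne0$, the equation $G(\lambda,x)=0$ reads

$$T_{2d}(\lambda/\|x\|)=1-2\theta(\nu_x).$$

By (1.2) the right-hand side lies in $[-1,1]$. Hence all $2d$ roots are real, and they have the form $\|x\|\cos\psi$ with $\sin^2d\psi=\theta(\nu_x)$. The largest one corresponds to $0\le\psi\le\pi/2d$ and equals $N(x)$. Gårding's theorem with $\mathbf e=(1,0)$ shows that $N$ is convex.

The Hahn–Banach and Riesz theorems, together with $N\le\|\cdot\|$, give an $h$ satisfying (2.1). Since $N(y)$ depends only on $y^2$, we also have $\langle|h|,|y|\rangle\le N(y)$ for all $y$. For $x\ge0$ we may therefore replace $h$ by $|h|$. □

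In the next two lemmas $\theta>0$, and $\nu$ is any probability distribution. We write

$$p=S_d^{-1}(\theta),\qquad q=1-p,\qquad r=S_d^{-1}(\theta(\nu)),\qquad s=1-r.$$

In the proofs we may assume that $D(\nu\|\mu)<\infty$. With $f=d\nu/d\mu$ we then have $N(1)=\sqrt q$ and $N(\sqrt f)=\sqrt s$.

**Lemma 2.2.** *If $\theta(\nu)\le\theta$, then $D(\nu\|\mu)\ge\mathrm{kl}(r,p)$.*

*Proof.* We may assume that $r<p$. Take $h$ from Lemma 2.1 with $x=\sqrt f$. Define, $\nu$-almost surely,

$$y=f^{-1/2},\qquad \xi=\sqrt s\,hy\ge0.$$

In this proof $\mathbb E$ is the expectation under $\nu$. We have $D(\nu\|\mu)=-2\,\mathbb E\log y$, and (2.1) gives

$$\mathbb E\xi=s,\qquad\mathbb E\xi^2\le s,\qquad\mathbb E\xi y\le\sqrt{sq},\qquad\mathbb Ey^2\le1. \tag{2.3}$$

If $r=0$, then $\xi=1$ and $\mathbb Ey\le\sqrt q$, so the claim follows from Jensen's inequality.

Let $r>0$. Put $y_0=\sqrt{p/r}$ and $y_1=\sqrt{q/s}$, so that $y_1<1<y_0$. Set

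$$\zeta=(1-\xi)y_0+\xi y_1,\qquad w=\frac{1-\xi}{y_0}+\frac\xi{y_1}=\frac\zeta{y_0^2}+\Bigl(\frac1{y_1}-\frac{y_1}{y_0^2}\Bigr)\xi .$$

Both $w$ and the last coefficient in parentheses are positive. The first two relations in (2.3) imply $\mathbb E\zeta^2\le ry_0^2+sy_1^2=1$. Thus $\mathbb Ey\zeta\le1$ by the Cauchy–Schwarz inequality. Since $\sqrt{sq}=sy_1$,

$$\mathbb Eyw\le\frac1{y_0^2}+\Bigl(\frac1{y_1}-\frac{y_1}{y_0^2}\Bigr)sy_1=s+\frac p{y_0^2}=1.$$

By Jensen's inequality, $-\mathbb E\log y\ge\mathbb E\log w$.

Now $w=(1+c\xi)/y_0$ with $c=y_0/y_1-1>0$. The function

$$z\mapsto\frac{\log(1+cz)}z=\int_0^c\frac{dt}{1+tz}$$

is convex and decreasing on $(0,\infty)$. Under the probability measure $s^{-1}\xi\,d\nu$ the mean of $\xi$ is at most $1$. Jensen's inequality therefore gives $\mathbb E\log(1+c\xi)\ge s\log(1+c)$. Consequently,

$$D(\nu\|\mu)\ge2\,\mathbb E\log w\ge-2r\log y_0-2s\log y_1=\mathrm{kl}(r,p).\qquad\square$$

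**Lemma 2.3.** *If $d=2$ and $u\ge0$, then $D(\nu\|\mu)\ge\mathrm{kl}(r,p)$ for every $\nu$.*

*Proof.* Fix $0<t<1$ and let $x=f^{t/2}$. Write

$$Q=N(x)^2,\qquad P=\|x\|^2-Q,\qquad A=q^{1-t}s^t,\qquad B=p^{1-t}r^t.$$

Since $d=2$, we have $0\le P\le Q$ and $4PQ=\Theta(x)$. With $h$ from Lemma 2.1, Hölder's inequality yields

$$N(x)=\langle h,f^{t/2}\rangle\le\langle h,1\rangle^{1-t}\langle h,\sqrt f\rangle^t\le\sqrt A .$$

As $u\ge0$, Hölder's inequality also gives $\Theta(x)\le\theta^{1-t}\theta(\nu)^t=4AB$.

Thus $P\le Q\le A$ and $PQ\le AB$. From $(A-P)(A-Q)\ge0$ we get

$$\int f^t\,d\mu=P+Q\le A+\frac{PQ}A\le A+B.$$

Finally, the inequality $z\ge1-e^{-z}$ with $z=(1-t)\log f$ shows that

$$D(\nu\|\mu)\ge\frac{1-\int f^t\,d\mu}{1-t}\ge\frac{1-A-B}{1-t}.$$

The last expression tends to $\mathrm{kl}(r,p)$ as $t\uparrow1$. □

## 3. Proofs

We first show how an entropy inequality for one observation gives a tail bound for finite $n$, on any sample space. Conditioning on the rare event goes back to Csiszár [12]. The idea that revealing some coordinates makes the others almost independent is familiar from correlation rounding [13] and from finite de Finetti theorems [14]. Here it leads to a recursion whose total loss is logarithmic in $n$.

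**Proposition 3.1.** *Let $u$ be a bounded symmetric kernel of order $d\ge2$ with oscillation at most $b$. Let $\varphi:\mathbb R\to[0,\infty]$ be nonincreasing. Suppose that, for some $I,\beta>0$ and $\gamma\ge0$,*

$$D(\nu\|\mu)\ge\varphi(\theta(\nu))\ \text{ for all }\nu,\qquad\varphi(\tau+z)\ge I-\beta z-\gamma z^2\ \text{ for all }z\in\mathbb R. \tag{3.1}$$

*Then (1.6) holds with $a$ and $g$ given by (1.7).*

*Proof.* We may assume that $\alpha=\mathbb P\{U\le\tau\}>0$. In this proof all laws and expectations are conditional on $\{U\le\tau\}$. The sample is then exchangeable, and its density with respect to $\mu^{\otimes n}$ is $\alpha^{-1}\mathbb I\{U\le\tau\}$. Conditional distributions exist as ratios of marginal densities.

Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$, and let $\pi_k$ be the distribution of $X_{k+1}$ given $\mathcal F_k$. Put $c_k=\mathbb ED(\pi_k\|\mu)$. By the chain rule,

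$$c_0+\dots+c_{n-1}=-\log\alpha. \tag{3.2}$$

Let $\Pi_{k,j}$ be the distribution of $(X_{k+1},\dots,X_{k+j})$ given $\mathcal F_k$. All its marginals equal $\pi_k$, so

$$\mathbb ED(\Pi_{k,j}\|\pi_k^{\otimes j})=\mathbb ED(\Pi_{k,j}\|\mu^{\otimes j})-jc_k=\sum_{i=1}^{j-1}(c_{k+i}-c_k).$$

The case $j=2$ shows that $c_k$ is nondecreasing.

Write $\ell=d-1$, and fix $0\le k\le n-d$. Put $Y_k=\int u\,d\Pi_{k,d}$. Then $|\theta(\pi_k)-Y_k|\le b$. The case $j=d$, together with the inequalities of Pinsker and Jensen, gives

$$\mathbb E|\theta(\pi_k)-Y_k|\le\delta_k,\qquad\delta_k\overset{\rm def}=b\sqrt{\ell(c_{k+\ell}-c_k)/2}. \tag{3.3}$$

Let $U_j$ be the $U$-statistic of the last $j$ observations, $d\le j\le n$. By exchangeability these statistics form a reverse martingale, and $Y_k=\mathbb E(U_{n-k}\mid\mathcal F_k)$. For $j>d$, the statistic $U_j$ is a convex combination of $U_{j-1}$ and of values of $u$, the latter with total weight $d/j$. Hence $|U_j-U_{j-1}|\le bd/j$.

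Set $M_k=\mathbb E(U\mid\mathcal F_k)$. Then $M_k\le\tau$ and $\mathbb EM_k=\mathbb EY_k$. By orthogonality of martingale increments,

$$\mathbb E(Y_k-M_k)^2\le\mathbb E(U_{n-k}-U_n)^2\le b^2d^2\sum_{j>n-k}j^{-2}\le\frac{b^2d^2}{n-k}. \tag{3.4}$$

Let $Z=\theta(\pi_k)-M_k$. From (3.3) and (3.4),

$$\mathbb EZ\le\delta_k,\qquad\mathbb EZ^2\le2b\delta_k+\frac{2b^2d^2}{n-k}.$$

Since $\theta(\pi_k)\le\tau+Z$ and $\varphi$ is nonincreasing, (3.1) implies

$$c_k\ge\mathbb E\varphi(\tau+Z)\ge I-(\beta+2\gamma b)\delta_k-\frac g{n-k}.$$

Define $z_k=I-c_k-g/(n-k)$ for $0\le k\le n-1$. This sequence is nonincreasing and $z_0\le I$. Moreover, $c_{k+\ell}-c_k\le z_k-z_{k+\ell}$. Therefore

$$z_k\le\sqrt{(a/\ell)(z_k-z_{k+\ell})}\qquad\text{whenever }k+\ell\le n-1.$$

If $z_{k+\ell}>0$, it follows that

$$\frac1{z_{k+\ell}}-\frac1{z_k}\ge\frac{z_k-z_{k+\ell}}{z_k^2}\ge\frac\ell a .$$

By induction, $z_k\le I/(1+[k/\ell]\,\ell I/a)$ for all $k$; this is trivial when $z_k\le0$. Summing over blocks of length $\ell$, we obtain

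$$\sum_{k=0}^{n-1}z_k\le\ell I+\int_0^n\frac{I\,dx}{1+xI/a}=\ell I+a\log\Bigl(1+\frac{nI}a\Bigr).$$

Now (3.2) and $\sum_{j\le n}1/j\le\log(en)$ give

$$-\log\alpha\ge(n-\ell)I-a\log(1+nI/a)-g\log(en),$$

which is (1.6). □

*Proof of Theorem 1.1.* Extend the function $\varphi$ of Section 1 by $+\infty$ to $x<0$. Lemma 2.2 and (1.5) give (3.1), and (1.6) follows from Proposition 3.1.

Let $d=2$, and put $J(x)=\mathrm{kl}(S_2^{-1}(x),p)$ for $0\le x\le1$. With $w=\sqrt{1-x}$ we have

$$J'(x)=\frac{\operatorname{artanh}(1-2p)}{2w}-\frac{\operatorname{artanh}w}{2w},\qquad 0<x<1.$$

This expression decreases in $w$, so $J$ is convex on $[0,1]$. Its minimum is $J(\theta)=0$. Hence $\varphi$ is convex and $\gamma=0$.

To prove (1.8), define a kernel on $\{0,1\}^d$ by

$$u(x_1,\dots,x_d)=\frac12-\frac{(-1)^j}2\binom{2d}{2j}\binom dj^{-1},\qquad j=x_1+\dots+x_d. \tag{3.5}$$

Expanding $\cos2d\psi=\operatorname{Re}(\cos\psi+i\sin\psi)^{2d}$ shows that its mean under a coin of bias $\sin^2\psi$ is $\sin^2d\psi$. Thus (1.2) holds and $\mathbb EU=S_d(p)$.

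Let $K=X_1+\dots+X_n$. Then $S_d(K/n)$ is the average of $u$ over all $n^d$ tuples of indices. The proportion of tuples with a repeated index is at most $d^2/(2n)$, so

$$|U-S_d(K/n)|\le bd^2/(2n).$$

Put $k=[nr-bd^2/S_d'(r)]$. For large $n$ the event $K=k$ implies $U\le\tau$. Since $k=nr+O(1)$, Stirling's formula gives $\mathbb P\{K=k\}\ge c\,n^{-1/2}e^{-nI}$. □

*Proof of Theorem 1.2.* Apply Proposition 3.1 to the kernel $-u$ and the level $-\tau$. Take $\varphi(x)=J(-x)$ on $[-1,-\theta]$, with $\varphi=0$ to the right of this interval and $\varphi=+\infty$ to the left. Lemma 2.3 and the convexity of $J$ give (3.1) with $\gamma=0$. This proves (1.10).

For a coin we have $4\widehat\sigma^2\ge S_2(K/n)$. The lower bound follows from Stirling's formula applied to the event $K=[nr]+1$. □

*Proof that $b=(2e)^d$ is admissible.* For a nonempty set $A\subset\{1,\dots,d\}$, let $\nu_A$ be the empirical distribution of $(x_i)_{i\in A}$. By inclusion and exclusion,

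$$d!\,u(x_1,\dots,x_d)=\sum_A(-1)^{d-|A|}|A|^d\,\theta(\nu_A).$$

Under (1.2) the oscillation of $u$ is therefore at most $2^dd^d/d!\le(2e)^d$. □

*Proof of (1.9), (1.12), and (1.13).* Write $p=\sin^2\psi_0$ and $r=\sin^2\psi$ with $0\le\psi,\psi_0\le\pi/2d$. Jensen's inequality gives

$$I\ge-2\log\bigl(\sqrt{pr}+\sqrt{q(1-r)}\bigr)=-2\log\cos(\psi_0-\psi)\ge(\psi_0-\psi)^2.$$

Since $|\theta-\tau|\le d\,|\psi_0-\psi|$, we obtain (1.9).

Let $0<\theta<1$. We have $pq\,S_d'(p)^2=d^2\theta(1-\theta)$. The function $x\mapsto\mathrm{kl}(S_d^{-1}(x),p)$ is therefore smooth near $\theta$. At $\theta$ it vanishes together with its first derivative, and its second derivative is $1/(d^2\theta(1-\theta))$. For $\tau=\theta\mp t/\sqrt n$ this gives

$$nI\to\frac{t^2}{2d^2\theta(1-\theta)},\qquad\beta\to0.$$

In the setting of Theorem 1.1, it also shows that $\varphi$ is convex on $[\theta-\varepsilon,\infty)$ for some $\varepsilon>0$. On $[0,\theta-\varepsilon]$ the function $\varphi$ is bounded away from zero, while its tangent at $\tau$ tends to zero uniformly. Hence $\gamma=0$ for large $n$. Thus $a\to0$ and $(1+nI/a)^a\to1$ in both theorems, which proves (1.12).

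For (1.13) we have $p=1/2$ and $(1-2r)^2=y/n$. Then $nI\to y/2$ and $a\to1/2$ in (1.11). □

*Proof of Theorem 1.4.* Give each pair $ij$ in $V=\{1,\dots,n\}$ the weight $v_{ij}=u(X_i,X_j)/2$. A $k$-matching is a set $M$ of $k$ disjoint pairs, and $v(M)$ is the product of their weights. For $B\subset V$, let $m_k(B)$ be the sum of $v(M)$ over all $k$-matchings in $B$, with $m_0(B)=1$. Summing over $0\le k\le|B|/2$, define

$$F(B)=\sum_k(-1)^k(|B|-k)!\,m_k(B),\qquad\Phi(B)=|B|\sum_k(-1)^k(|B|-1-k)!\,m_k(B),$$

with the convention $\Phi(\varnothing)=1$. For $0\le k\le n/2$ put

$$w_k=\frac1{(n-k)!}\sum_Mv(M)\,\Phi(V\setminus M).$$

Here $M$ runs over the $k$-matchings in $V$, and $V\setminus M$ is the set of unmatched indices.

We first show that $\Phi\ge0$, and hence $w_k\ge0$. For a graph this is known. The $w_k$ are then, up to positive factors, the coefficients of the chromatic symmetric function of its complement in the elementary basis, and their nonnegativity is in [15, Exercise 7.47]. We include a direct argument.

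Since $\Phi$ is affine in each weight, we may replace each nonzero weight by $0$ or $1$. We then have a triangle-free graph. For a set $C\subset B$ containing no edge, write

$$\Psi(B,C)=F(B)-\sum_{i\in C}F(B-i).$$

Classifying matchings by the partner of a fixed $i\in B$ gives $\Phi(B)=|B|\,\Psi(B-i,C)$, where $C$ is the set of neighbours of $i$ in $B$. This set contains no edge, so it suffices to show that $\Psi\ge0$.

We have $\Psi(\varnothing,\varnothing)=1$. For $B\ne\varnothing$, with $ij$ running over the edges in $B$, double counting gives

$$\sum_{i\in B}m_k(B-i)=(|B|-2k)\,m_k(B),\qquad\sum_{ij}m_{k-1}(B-i-j)=k\,m_k(B).$$

These identities imply

$$F(B)=\sum_{i\in B}F(B-i)-\sum_{ij}F(B-i-j).$$

Assign each edge in $B$ to one of its endpoints outside $C$. Let $C_i$ consist of the other endpoints of the edges assigned to $i$. There are no triangles, so $C_i$ contains no edge, and

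$$\Psi(B,C)=\sum_{i\in B\setminus C}\Psi(B-i,C_i).$$

Induction on $|B|$ shows that $\Psi\ge0$.

Next we compute expectations. Disjoint pairs have independent weights with mean $2pq$. For $|B|=l\ge1$ this gives

$$\mathbb Em_k(B)=\frac{l!\,(pq)^k}{k!\,(l-2k)!},$$

and, by Waring's formula,

$$\mathbb E\Phi(B)=l!\sum_k(-1)^k\frac l{l-k}\binom{l-k}k(pq)^k=l!\,(p^l+q^l).$$

It follows that

$$\mathbb Ew_k=\mathbb P\{\min(K,n-K)=k\}. \tag{3.6}$$

Finally, we claim that for all weights

$$\sum_kw_k=1,\qquad\sum_kk(n-k)\,w_k=m_1(V). \tag{3.7}$$

Summation over $k$-matchings gives $\sum_Mv(M)\,m_j(V\setminus M)=\binom{k+j}km_{k+j}(V)$. Thus each $w_k$ is a linear combination of the $m_j(V)$, with coefficients that do not depend on the weights.

If all weights equal $2pq$, then each $m_j(V)$, and hence each $w_k$, equals the expectation computed above. In this case (3.7) holds because $\mathbb EK(n-K)=n(n-1)pq$. As $p$ varies, the functions $m_j(V)$ are nonzero multiples of $(pq)^j$ and so are linearly independent. Hence (3.7) holds coefficient by coefficient, and therefore for all weights.

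Since $U=4m_1(V)/(n(n-1))$, relation (3.7) and Jensen's inequality yield

$$f(U)\le\sum_kw_k\,f\Bigl(\frac{4k(n-k)}{n(n-1)}\Bigr).$$

Taking expectations and using (3.6) completes the proof. □

## References

[1] V. Bentkus and M. van Zuijlen, "Bounds for tail probabilities of the sample variance," *Journal of Inequalities and Applications*, vol. 2009, Article ID 941936, 2009.

[2] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[3] Y. Wang, Z.-C. Guo, and J. Ramon, "Learning from networked examples," *Proceedings of Machine Learning Research*, vol. 76, pp. 641–666, 2017.

[4] J. Ai, Y. Chen, O. Kuželka, and Y. Wang, "Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics," arXiv:2611.10551, 2026.

[5] M. A. Arcones, "A Bernstein-type inequality for U-statistics and U-processes," *Statistics & Probability Letters*, vol. 22, pp. 239–247, 1995.

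[6] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," in *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[7] D. Martinez-Taboada and A. Ramdas, "Sharp empirical Bernstein inequalities for the variance of bounded random variables," in *Proceedings of the 43rd International Conference on Machine Learning*, 2026; arXiv:2505.01987.

[8] P. Eichelsbacher and M. Löwe, "A large deviation principle for m-variate von Mises-statistics and U-statistics," *Journal of Theoretical Probability*, vol. 8, pp. 807–824, 1995.

[9] L. Bos, N. Levenberg, and S. Waldron, "Pseudometrics, distances and multivariate polynomial inequalities," *Journal of Approximation Theory*, vol. 153, pp. 80–96, 2008.

[10] L. Gårding, "An inequality for hyperbolic polynomials," *Journal of Mathematics and Mechanics*, vol. 8, pp. 957–965, 1959.

[11] J. Saunderson, "Certifying polynomial nonnegativity via hyperbolic optimization," *SIAM Journal on Applied Algebra and Geometry*, vol. 3, pp. 661–690, 2019.

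[12] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *The Annals of Probability*, vol. 12, pp. 768–793, 1984.

[13] V. Jain, F. Koehler, and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective," in *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019.

[14] L. Gavalakis and I. Kontoyiannis, "An information-theoretic proof of a finite de Finetti theorem," *Electronic Communications in Probability*, vol. 26, 2021.

[15] R. P. Stanley, *Enumerative Combinatorics*, vol. 2, Cambridge University Press, Cambridge, UK, 1999.
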